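# Oracle Inequalities for Empirical Bayes Variational Autoencoders without an Envelope

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the risk of the empirical Bayes variational autoencoder (EBVAE). The oracle inequality of Tang and Yang (2021) assumes that the loss class has an envelope with exponential-type tails, and it multiplies the complexity of the whole model by the size of that envelope. We prove an oracle inequality for the same estimator that needs no envelope. In our bound, a loss of size $t$ is charged only for the complexity of the sets on which the loss exceeds $t$. The bound contains the earlier theorem, can be polynomially smaller, and is optimal for every nonincreasing profile of complexities and tails. For Gaussian encoders and decoders, with a $C^k$ generator on $\mathbb R^d$ and noise level $\sigma$, we improve the risk bound $\sigma^2+n^{-1}\sigma^{-2-2d/k}$ to $\sigma^2+(n\sigma^{d/k})^{-2k/(2k+d)}$, up to logarithms. When the data dimension exceeds $d$, no estimator improves the second term where it dominates, and for $d=1$ no Gaussian VAE with standard normal prior improves the first.

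## 1. Introduction

A variational autoencoder (VAE; Kingma and Welling, 2014) fits a latent variable model by maximizing a lower bound on the log-likelihood. The EBVAE also fits the prior. Its natural risk is a sum of two Kullback–Leibler (KL) divergences, one for the fitted density and one for the encoder.

The corresponding loss is unbounded. With a Gaussian decoder of variance $\sigma^2$, a point at unit distance from the range of the decoder has loss of order $\sigma^{-2}$. Tang and Yang (2021) handle this by assuming that the supremum of all losses has Orlicz norm at most $D$. With $d^*$ parameters and $n$ observations, their estimation error is $Dd^*/n$ up to logarithms.

This product treats every direction in the model as if it could produce the largest possible loss. Large losses, however, usually come from gross errors, and far fewer models need to be distinguished to rule those out. We turn this observation into an oracle inequality.

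### 1.1. Related Work

The closest result is Theorem 1 of Tang and Yang (2021), which uses local Rademacher complexities (Bartlett et al., 2005). Gassiat and Le Corff (2024) give an oracle inequality for VAEs in state space models. Lecué and Mendelson (2012) treat general losses with a subexponential envelope.

A second approach bounds the Hellinger error and then converts it to KL divergence. Wong and Shen (1995) do this with truncated log-likelihood ratios, a device we also use. Grünwald and Mehta (2020) make the conversion under their witness condition, and Kaji (2026) characterizes when it loses only a constant. Proposition 5 shows that the conversion can lose a power of $n$ in a problem where our bound does not. For the square loss, Mendelson (2015) removes the envelope by a one-sided argument under a small-ball condition.

Relative deviation bounds for the level sets of an unbounded loss appear in Cortes et al. (2019), and with an additive margin in Cortes et al. (2021). We borrow the reduction to level sets from them. Their bounds for unbounded losses use a single complexity for all levels and decay no faster than $n^{-1/2}$. We use a multiplicative margin and a separate localized complexity at each level.

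For noisy low-dimensional generators, Chae et al. (2023) bound the squared Hellinger error of an exact sieve maximum likelihood estimator. The exponent in our second term already appears in their upper bound. Kwon and Chae (2023) obtain density estimation rates for VAE-type estimators of smooth densities. Our bounds concern the KL risk and include the error of the encoder. Dai and Wipf (2019) show that this risk can be made arbitrarily small when the latent and data dimensions agree.

### 1.2. Summary of Contributions

1. *An oracle inequality without an envelope.* Theorem 1 needs no envelope, witness or small-ball condition. It implies Theorem 1 of Tang and Yang (Corollary 3). In a simple parametric model it improves their rate from $n^{-1/3}$ to $n^{-2/3}$ (Proposition 5).

2. *A matching lower bound.* For every nonincreasing profile of complexities and tails, there is a problem in which no estimator with values in the model has smaller risk than our remainder, up to a constant (Theorem 4).

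3. *Optimal rates for Gaussian models.* For noise level $n^{-a}$, Theorem 6 extends the range of consistency from $0<a<k/(2k+2d)$ to $0<a<k/d$. Theorem 7 shows that this range cannot be extended and gives lower bounds for both terms of the rate.

### 1.3. Notations

The observations $x_1,\dots,x_n$ are i.i.d. with law $P$ and density $p_{\mathcal D}$, and $P_n$ is their empirical measure. We write $Pg=\int g\,dP$ and $\|g\|_2^2=Pg^2$. The Euclidean norm is $|\cdot|$, and $y_\pm=\max(\pm y,0)$. The Orlicz norm is $\|Y\|_{\psi_\nu}=\inf\{c>0:\mathbb E e^{(|Y|/c)^\nu}\le2\}$.

The squared Hellinger distance $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ is at most $D_{\rm KL}(p\|q)$. By the Cauchy–Schwarz inequality,
$$|\mathbb E_pf-\mathbb E_qf|\le d_H(p,q)\,(2\mathbb E_pf^2+2\mathbb E_qf^2)^{1/2}.\tag{1}$$
With independent random signs $\epsilon_i$, the local Rademacher complexity of the star hull of a class $\mathcal G$ is
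$$\overline R_n(\delta,\mathcal G)=\mathbb E\sup\Big\{\Big|\frac an\sum_{i=1}^n\epsilon_ig(x_i)\Big|:\ g\in\mathcal G,\ a\in[0,1],\ \|ag\|_2\le\delta\Big\}.$$
The ratio $\overline R_n(\delta,\mathcal G)/\delta$ is nonincreasing in $\delta$. To ensure measurability, classes are taken to be countable or continuously parametrized by a compact set. Constants $c,C$ may change from line to line.

### 1.4. Organization

Section 2 defines the estimator. Section 3 states the oracle inequality and its optimality, Section 4 gives applications, and Section 5 lists open questions. Appendix A proves the main results, and Appendix B proves the lemmas.

## 2. Empirical Bayes Variational Autoencoder

A decoder $p(x|z)\in\mathcal F_{dd}$ and a prior $\pi\in\mathcal F_{prior}$ determine a marginal $p(x)$ and a posterior $p(z|x)$. Together with an encoder $q(z|x)\in\mathcal F_{ed}$, they define the loss
$$m(x)=\log\frac{p_{\mathcal D}(x)}{p(x)}+D_{\rm KL}\big(q(\cdot|x)\,\|\,p(\cdot|x)\big).$$
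This is $\log p_{\mathcal D}(x)$ minus the evidence lower bound. Let $\mathcal M$ be the set of losses of the triples under consideration. The EBVAE estimator corresponds to a minimizer $\hat m$ of $P_nm$ over $\mathcal M$, and its risk is
$$P\hat m=D_{\rm KL}(p_{\mathcal D}\|\hat p)+\int D_{\rm KL}\big(\hat q(\cdot|x)\,\|\,\hat p(\cdot|x)\big)\,dP(x).$$
Theorem 1 uses only one property of these losses. Since $e^{-m}\le p/p_{\mathcal D}$,
$$Pe^{-m}\le1\qquad\text{for all }m\in\mathcal M.\tag{2}$$

## 3. Main Theoretical Results

Fix a reference loss $m^\circ\in\mathcal M$, a threshold $\tau\ge2$, and numbers $\gamma,\nu\in(0,1]$, $u\ge1$ and $r\ge0$. We measure complexity separately below and above $\tau$.

**Below the threshold.** Let $\mathcal G_\tau=\{m\wedge\tau-m^\circ\wedge\tau:m\in\mathcal M\}$, and let $\delta>0$ satisfy
$$\overline R_n(\delta,\mathcal G_\tau)\le\delta^2/\tau.\tag{3}$$
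Put $b=\|\max_{i\le n}\sup_{m\in\mathcal M}m_-(x_i)\|_{\psi_\nu}$, which may be infinite, and
$$\Delta=\min\Big\{\frac{e^{2u}\delta^2}{\tau},\ \frac{\delta^2}{\tau}+\frac{(\tau+b)u^{1/\nu}}n\Big\}.$$

**Above the threshold.** Only losses with small truncated risk matter here. With the constant $C_0$ of Theorem 1, define
$$\mathcal M_0=\{m\in\mathcal M:P(m\wedge\tau)\le2r+C_0\Delta\},\qquad S(t)=\sup_{m\in\mathcal M_0}P(m>t).$$
A measurable function $\kappa:[\tau,\infty)\to(0,\infty)$ is a *level profile* if, for each $t\ge\tau$, there is a class $\mathcal A_t$ of $[0,1]$-valued functions such that:

- $\overline R_n(\sqrt{\kappa(t)},\mathcal A_t)\le\kappa(t)$;
- for each $m\in\mathcal M_0$, some $f\in\mathcal A_t$ satisfies $f\le\mathbf 1\{m>t\}$ and $P\big(m>(1+\gamma/8)t\big)\le Pf+\kappa(t)$.

The constant $1$ is always a level profile. For a finite class $\mathcal A_t$, the first requirement holds once $\kappa(t)\ge C\log(2|\mathcal A_t|)/n$. The second asks us to locate a loss near level $t$ only to precision of order $\gamma t$. The complexity can therefore fall as $t$ grows.

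**Theorem 1.** *There are constants $C_0,C$, depending only on $\nu$, with the following property. Suppose that (3) holds and that $\kappa$ is a level profile. Let $\mathcal B$ be the event $\{P(m^\circ\wedge\tau)+P_n(m^\circ-\tau)_+>r\}$. Then, with probability at least $1-5e^{-u}-\Pr(\mathcal B)$,*
$$P\hat m\le(1+\gamma)\,r+\frac{C\Delta}\gamma+C\int_\tau^\infty\min\Big\{\frac{\kappa(t)+u/n}{\gamma},\ S(t)\Big\}\,dt.\tag{4}$$

**Remark 2.** The number $r$ is the approximation error. The random variable defining $\mathcal B$ involves only $m^\circ$ and has mean $Pm^\circ$. If $m^\circ\le\tau$, then $r=Pm^\circ$ makes $\mathcal B$ empty. In general, $r=P(m^\circ\wedge\tau)+e^uP(m^\circ-\tau)_+$ gives $\Pr(\mathcal B)\le e^{-u}$.

One may take $\tau=2$ however large the losses are. Heavy tails are also allowed. If $\kappa\le\kappa_0$ and $S(t)\le(D/t)^s$ with $s>1$, the integral in (4) is at most $\frac{s}{s-1}D\{(\kappa_0+u/n)/\gamma\}^{1-1/s}$.

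Placing $\tau$ at the height of the envelope recovers Theorem 1 of Tang and Yang (2021). Their Assumption A implies the envelope hypothesis below. We normalize $D\ge1$; their proof likewise absorbs additive constants into $D\log^{1/\alpha}n$.

**Corollary 3.** *Let $n\ge3$ and $D\ge1$, and suppose that $\|\sup_{m}|m|\|_{\psi_\alpha}\le D$. Put $B_n=D\log^{1/\alpha}n$. Let $m^*$ minimize $Pm$, and let $\delta_n>0$ satisfy $\overline R_n(\delta_n,\mathcal M-m^*)\le\delta_n^2/B_n$. Then, with probability at least $1-9\exp\{-(n\delta_n^2/B_n^2)^{\alpha\wedge1}\}$,*
$$P\hat m\le\inf_{\gamma>0}\Big\{(1+\gamma)Pm^*+C_\alpha\Big(1+\frac1\gamma\Big)\frac{\delta_n^2}{B_n}\Big\}.$$

The next result shows that, for fixed $\gamma$ and $u$, the remainder in (4) cannot be reduced by more than a constant factor.

**Theorem 4.** *Let $n\ge2$. Let $\kappa$ and $\bar S\ge0$ be nonincreasing on $[2,\infty)$. Suppose that $n\kappa$ takes positive integer values, $\bar S$ is integrable, and $\kappa(2)\le\bar S(2)\le1$. Put*
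$$\Xi=\kappa(2)+\int_2^\infty\min\{\kappa(t),\bar S(t)\}\,dt.$$
*There are finite decoder, encoder and prior families, and a finite set of targets, such that the following hold.*

*(a) For every target, $m^\circ=0$ belongs to $\mathcal M$, condition (3) holds with $\tau=2$ and $\delta^2=4\kappa(2)$, the function $\kappa$ is a level profile, and $S\le\bar S$. Thus (4), with $r=0$ and $\gamma=1$, gives $P\hat m\le C_u\Xi$.*

*(b) For every estimator with values in these families, there is a target under which its risk is at least $\Xi/22$ with probability at least $1/22$.*

## 4. Applications

### 4.1. Parametric Models

The following model has many parameters, but only one of them can cause a large loss. Let $n=J^3$ with $J$ even, let $p_{\mathcal D}$ be uniform on $[0,1]$, and let the prior be $\mathcal N(0,1)$. The decoders ignore $z$. They are the histogram densities $f$ with $J$ equal bins and values in $[1/2,3/2]$. The encoders are $\mathcal N(\sqrt{2J}\,\mathbf 1\{x<v\},1)$ with $v\in\{0,J/n\}$. The losses are therefore
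$$m(x)=-\log f(x)+J\,\mathbf 1\{x<v\}.$$

**Proposition 5.** *In this model, Theorem 1 gives $P\hat m\le Cu\,n^{-2/3}$ with probability at least $1-5e^{-u}$. Every admissible choice of $(\alpha,D,\delta_n)$ in Corollary 3 has $\delta_n^2/B_n\ge c\,n^{-1/3}$.*

Hellinger localization loses the same factor. The loss with $f=1$ and $v=J/n$ satisfies $P(1-e^{-m/2})^2\le J/n$, which is the Hellinger rate for $J$ bins. Its risk is $J^2/n=n^{-1/3}$. So an argument that only places $\hat m$ in this Hellinger ball cannot give a better rate than $n^{-1/3}$.

### 4.2. Gaussian Encoder and Decoder

We work under the hypotheses of Theorem 7 of Tang and Yang (2021), omitting a bound on $\nabla\pi_{\mathcal D}$ that we do not need. The latent dimension is $d$ and the data dimension is $d_x\ge d$.

**Condition B.** The priors are $\{\pi_\beta:\beta\in\Theta\}$, where $\Theta\subset\mathbb R^{d_\beta}$ is compact. For all $\beta,\beta',z$, we have $|\beta|\le b_2$, $|\log\pi_\beta(0)|\le b_2$, and
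$$|\nabla\log\pi_\beta(z)|\le b_2(1+|z|),\qquad|\log\pi_\beta(z)-\log\pi_{\beta'}(z)|\le b_2(1+|z|^{b_3})|\beta-\beta'|.$$

**Assumption B.** The data are distributed as $X=G_{\mathcal D}(Z)+\sigma\varepsilon$ with $\sigma_1\le\sigma\le1/(2e)$. Here $\varepsilon$ is standard normal and independent of $Z\sim\pi_{\mathcal D}\in\mathcal F_{prior}$, and $\||Z|^2\|_{\psi_1}\le b_5$. For an integer $k\ge2$, the map $G_{\mathcal D}:\mathbb R^d\to\mathbb R^{d_x}$ is $C^k$ and has a $C^k$ left inverse $Q_{\mathcal D}:\mathbb R^{d_x}\to\mathbb R^d$. For each coordinate of either map, the absolute values of the partial derivatives of order at most $k$ at a point $y$ sum to at most $b_6(1+|y|^{2/\alpha})$, where $0<\alpha\le2$.

The decoders are $\mathcal N(G(z),s^2I)$ with $G\in\mathcal F_G$ and $s\in[\sigma_1,1]$. The encoders are Gaussian on $\mathbb R^d$. Tang and Yang show that suitable families give, up to logarithms, the risk bound
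$$\sigma^2+\frac{d_\beta+\sigma_1^{-2d/k}}{n\sigma_1^2}.\tag{5}$$

For each decoder and prior, our encoder family contains the encoder that is optimal at every $x$ within a fixed compact set of Gaussians. Ties in the empirical objective are broken in favor of this encoder. Write
$$\omega=(n\sigma_1^{d/k})^{-\frac{2k}{2k+d}},\qquad L=\log(n/\sigma_1).$$

**Theorem 6.** *Let $n\ge3$, $\sigma_1\le1/(2e)$ and $n\sigma_1^{d/k}\ge1$, and let Condition B hold. There is a constant $C$, depending only on $(d,d_x,\alpha,k,b_2,b_3,b_5,b_6)$, such that the following hold.*

*(a) There are a class $\mathcal F_G$ and a family of Gaussian encoders such that, for every target satisfying Assumption B, with probability at least $1-6/n$,*
$$P\hat m\le C\sigma^2+L^C\Big(\omega+\frac{d_\beta}n\Big).\tag{6}$$

*(b) If $\mathcal F_G$ is simply the sup-norm net of a $C^k$ ball specified in Appendix A.3, then (6) holds with the additional term $L^C(1+d_\beta)/(n\sigma_1^2)$.*

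Part (b) relies on the level profile. The losses still reach order $\sigma_1^{-2}$, but this factor no longer multiplies the nonparametric complexity as it does in (5).

In part (a), each decoder also holds a fixed lookup table in a region of negligible probability under the true prior. The encoder can use the table to describe a badly reconstructed point at polylogarithmic cost. This implements, within the Gaussian architecture, the classical device of mixing with a fixed density to control KL divergence (see Yang and Barron, 1999).

**Theorem 7.** *Let $d_x>d$ and $\mathcal F_{prior}=\{\mathcal N(0,I)\}$, and let $b_5,b_6$ be sufficiently large. There are $c,\sigma_0>0$ such that the following hold whenever $\sigma=\sigma_1\le\sigma_0$.*

*(a) Suppose that $\omega\ge\sigma^2$. For every density estimator $\hat p$, some target satisfying Assumption B has $\Pr\{D_{\rm KL}(p_{\mathcal D}\|\hat p)\ge c(\omega\wedge1)\}\ge1/4$.*

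*(b) Suppose that $d=1$. There is a target satisfying Assumption B for which $Pm\ge c\sigma^2$ for every measurable decoder mean $G$, every $s>0$ and every Gaussian encoder.*

In this setting, (6) is minimax optimal up to logarithms whenever $\omega\ge\sigma^2$. This is exactly the regime $n\sigma^{2+2d/k}\le1$, in which (5) is at least one. For $d=1$, the best worst-case risk of a Gaussian VAE is $\sigma^2+\omega$, up to logarithms, throughout $n^{-k}\le\sigma\le\sigma_0$.

## 5. Discussion

The cost of an unbounded variational loss is an integral over its levels, and each level contributes the smaller of a complexity and a tail probability.

Three questions remain open. Our Gaussian families use nets and pointwise optimized encoders, whereas Tang and Yang use ReLU networks, and we make no claim about networks or efficient training. We prove that the term $\sigma^2$ is necessary only for $d=1$ with a standard normal prior. Finally, Theorem 4 does not address the best dependence on $\gamma$ or $u$.

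## References

R. Adamczak. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electron. J. Probab.*, 13, 2008.

P. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Ann. Statist.*, 33, 2005.

M. Chae, D. Kim, Y. Kim, and L. Lin. A likelihood approach to nonparametric estimation of a singular distribution using deep generative models. *JMLR*, 24, 2023.

V. Chernozhukov, D. Chetverikov, and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields*, 162, 2015.

C. Cortes, S. Greenberg, and M. Mohri. Relative deviation learning bounds and generalization with unbounded loss functions. *Ann. Math. Artif. Intell.*, 85, 2019.

C. Cortes, M. Mohri, and A. T. Suresh. Relative deviation margin bounds. *ICML*, 2021.

B. Dai and D. Wipf. Diagnosing and enhancing VAE models. *ICLR*, 2019.

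É. Gassiat and S. Le Corff. Variational excess risk bound for general state space models. *TMLR*, 2024.

P. Grünwald and N. Mehta. Fast rates for general unbounded loss functions: from ERM to generalized Bayes. *JMLR*, 21, 2020.

T. Kaji. The Hellinger bounds on the Kullback–Leibler divergence and the Bernstein norm. arXiv:2601.17860, 2026.

D. Kingma and M. Welling. Auto-encoding variational Bayes. *ICLR*, 2014.

H. K. Kwon and M. Chae. Minimax optimal density estimation using a shallow generative model with a one-dimensional latent variable. arXiv:2305.06755, 2023.

G. Lecué and S. Mendelson. General nonexact oracle inequalities for classes with a subexponential envelope. *Ann. Statist.*, 40, 2012.

S. Mendelson. Learning without concentration. *J. ACM*, 62, 2015.

R. Tang and Y. Yang. On empirical Bayes variational autoencoder: an excess risk bound. *COLT*, PMLR 134:4068–4125, 2021.

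A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 23, 1995.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27, 1999.

## Appendix A. Proof of Main Results

We use four standard facts.

**(F1)** (Adamczak, 2008, Theorem 4.) Let $\nu\in(0,1]$ and $W=\sup_{g\in\mathcal G}|(P-P_n)g|$. Suppose that $\sup_g\|g\|_2\le v$ and $\|\max_i\sup_g|g(x_i)-Pg|\|_{\psi_\nu}\le B$. Then, with probability at least $1-4e^{-u}$,
$$W\le2\,\mathbb EW+C_\nu\big(v\sqrt{u/n}+Bu^{1/\nu}/n\big).$$

**(F2)** Let $\mathcal G$ be finite, $H=\log(2|\mathcal G|)$, and $\mathbb E\max_i\max_gg(x_i)^2\le B^2$. Then $\overline R_n(\delta,\mathcal G)\le C(\delta\sqrt{H/n}+BH/n)$. This is Lemma 8 of Chernozhukov et al. (2015), applied to the functions $\min(1,\delta/\|g\|_2)g$.

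**(F3)** If $\mathcal G$ lies in a $J$-dimensional subspace of $L^2(P)$, then $\overline R_n(\delta,\mathcal G)\le\delta\sqrt{J/n}$. This follows by expanding in an orthonormal basis.

**(F4)** Let $\zeta$ be a fixed function. If each $g\in\mathcal G$ satisfies $|g-g'|\le\zeta$ for some $g'\in\mathcal G'$, then $\overline R_n(\delta,\mathcal G)\le\overline R_n(\delta+\|\zeta\|_2,\mathcal G')+\|\zeta\|_2$. This follows from the triangle inequality.

### A.1. Main Theoretical Results

We need two lemmas. The first is a form of the familiar comparison between truncated log-likelihood ratios and their means. The second is the usual star-hull argument.

**Lemma 8.** *If $Pe^{-m}\le1$ and $\tau\ge2$, then $\|m\wedge\tau\|_2^2\le2\tau P(m\wedge\tau)$.*

**Lemma 9.** *Let $\delta,\tau>0$ and $u\ge1$. Suppose that $\overline R_n(\delta,\mathcal G)\le\delta^2/\tau$, and let $B\in[0,\infty]$ be as in (F1). Put $\bar\delta^2=\min\{e^{2u}\delta^2,\ \delta^2+\tau(\tau+B)u^{1/\nu}/n\}$. Then, with probability at least $1-4e^{-u}$,*
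$$|(P-P_n)g|\le C_\nu\,\bar\delta(\bar\delta+\|g\|_2)/\tau\qquad\text{for all }g\in\mathcal G.$$

#### A.1.1. Proof of Theorem 1

Write $A(m)=P(m\wedge\tau)$ and $\lambda=\gamma/8$. By Lemma 8, $0\le A(m)\le\tau$. We may assume that $r\ge A(m^\circ)$, since otherwise $\Pr(\mathcal B)=1$.

*Step 1: the truncated loss.* For $g=m\wedge\tau-m^\circ\wedge\tau$, we have $|g-Pg|\le2\tau+\sup_{m'}m'_-$. Lemma 8 gives $\|g\|_2\le\sqrt{2\tau}(\sqrt{A(m)}+\sqrt r)$. Lemma 9 thus applies to $\mathcal G_\tau$ with $\bar\delta^2/\tau\le C\Delta$. With probability at least $1-4e^{-u}$, for all $m$ and all $\theta\in(0,1]$,
$$|(P-P_n)g|\le C\Delta+C\sqrt\Delta\big(\sqrt{A(m)}+\sqrt r\big)\le\theta\big(A(m)+r\big)+C\Delta/\theta.$$
The inequality $P_n\hat m\le P_nm^\circ$ can be written as
$$P_n(\hat m\wedge\tau-m^\circ\wedge\tau)+P_n(\hat m-\tau)_+\le P_n(m^\circ-\tau)_+.$$
Outside $\mathcal B$, the last two displays give
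$$(1-\theta)A(\hat m)+P_n(\hat m-\tau)_+\le(1+\theta)r+C\Delta/\theta.\tag{7}$$
Taking $\theta=1/3$ gives $A(\hat m)\le2r+C_0\Delta$, which defines $C_0$. Hence $\hat m\in\mathcal M_0$.

*Step 2: one level.* For $t\ge\tau$, let
$$W_t=\sup_{m\in\mathcal M_0}\big[P(m>(1+\lambda)t)-(1+\lambda)P_n(m>t)\big]_+.$$
Clearly $W_t\le S(t)$. Apply Lemma 9 to $\mathcal A_t$, with $\tau$ and $\nu$ both replaced by $1$, and use $\|f\|_2^2\le Pf$. For every $v\ge1$, with probability at least $1-4e^{-v}$,
$$Pf\le(1+\lambda)P_nf+C(\kappa(t)+v/n)/\lambda\qquad\text{for all }f\in\mathcal A_t.$$
On this event, the definition of a level profile gives $W_t\le C(\kappa(t)+v/n)/\lambda$. Integrating this exponential tail bound yields
$$(\mathbb EW_t^u)^{1/u}\le C\min\{(\kappa(t)+u/n)/\gamma,\ S(t)\}.$$

*Step 3: all levels.* Let $W=\int_\tau^\infty W_t\,dt$, and let $I$ be the integral in (4). Minkowski's integral inequality gives $(\mathbb EW^u)^{1/u}\le CI$. By Markov's inequality, $W\le eCI$ with probability at least $1-e^{-u}$.

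*Step 4: conclusion.* Lemma 8 gives $\tau P(m>\tau)\le2A(m)$. Hence, for $m\in\mathcal M_0$,
$$\begin{aligned}P(m-\tau)_+&=\int_\tau^{(1+\lambda)\tau}P(m>t)\,dt+(1+\lambda)\int_\tau^\infty P(m>(1+\lambda)t)\,dt\\&\le2\lambda A(m)+(1+\lambda)^2P_n(m-\tau)_++2W.\end{aligned}$$
Take $m=\hat m$ and add $A(\hat m)$ to both sides. Since $(1+\lambda)^2\le(1+2\lambda)/(1-\lambda)$, inequality (7) with $\theta=\lambda$ gives
$$P\hat m\le\frac{1+2\lambda}{1-\lambda}\Big\{(1+\lambda)r+\frac{C\Delta}\lambda\Big\}+2W.$$
For $\lambda\le1/8$, the coefficient of $r$ is at most $1+8\lambda=1+\gamma$. ∎

#### A.1.2. Proof of Corollary 3

Constants here depend on $\alpha$. Put $\nu=\alpha\wedge1$ and $u=(n\delta_n^2/B_n^2)^\nu$. The claim is trivial if $u<1$, so assume $\delta_n^2\ge B_n^2/n$.

Let $F=\sup_m|m|$, $m^\circ=m^*$ and $\tau=\max(2,4^{1/\alpha})B_n$. Then $P(F>\tau)\le2n^{-4}$. So $\zeta=(F-\tau)_+$ satisfies
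$$\|\zeta\|_2\le(PF^4)^{1/4}P(F>\tau)^{1/4}\le CD/n\le C\min(\delta_n,\ \delta_n^2/B_n).$$
Truncation changes each $m-m^*$ by at most $\zeta$. By (F4), $\overline R_n(\delta,\mathcal G_\tau)\le C\delta\delta_n/B_n$ for $\delta\ge\delta_n$. Thus (3) holds with $\delta=C'\delta_n$ for a large $C'$.

The maximal inequality for Orlicz norms gives $\|\max_iF(x_i)\|_{\psi_\nu}\le CB_n$. Hence $\Delta\le C\delta_n^2/B_n$. The integral in (4) is at most $P\zeta\le C\delta_n^2/B_n$.

Applying (F1) to the single function $(m^*-\tau)_+$ shows that $r=Pm^*+C\delta_n^2/B_n$ has $\Pr(\mathcal B)\le4e^{-u}$. Theorem 1 with $\gamma=\min\{1,\delta_n/\sqrt{B_nPm^*}\}$ now gives
$$P\hat m\le Pm^*+C\sqrt{Pm^*\,\delta_n^2/B_n}+C\delta_n^2/B_n.$$
The arithmetic–geometric mean inequality completes the proof. ∎

#### A.1.3. Proof of Theorem 4

Let $h=\min(\kappa,\bar S)$. For $y\in(0,1]$, put $\ell(y)=\sup\{t\ge2:h(t)>y\}$, with $\sup\emptyset=0$. For $t\ge2$, the inequality $\ell(y)>t$ implies $y<h(t)$, and $y<h(t)$ implies $\ell(y)\ge t$. Therefore
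$$I:=\int_0^1\ell(y)\,dy=2\kappa(2)+\int_2^\infty h(t)\,dt\ge\Xi.$$
On $(0,1]\times\{\pm1\}$, consider the densities
$$p_\theta(y,\xi)=\big(1+\exp\{-\xi\,\theta_{\lceil ny\rceil}\,\ell(y)\}\big)^{-1},\qquad\theta\in\{\pm1\}^n.$$
These are both the targets and the decoders, which ignore $z$. There is one prior, and the only encoder equals that prior.

Call $\{y:\lceil ny\rceil=j\}$ cell $j$. Under the target $\theta$, the loss of $\theta'$ on cell $j$ is $\xi\theta_j\ell(y)\mathbf 1\{\theta_j'\ne\theta_j\}$.

(a) Each truncated loss is a sum of some of $n\kappa(2)$ fixed functions, one for each of the first $n\kappa(2)$ cells. Likewise, the indicators $\mathbf 1\{m>t\}$ span a space of dimension at most $n\kappa(t)$. Take these indicators as $\mathcal A_t$ and apply (F3) to both classes. Finally, $P(m>t)\le h(t)\le\bar S(t)$.

(b) A wrong sign in cell $j$ adds $\int_{\text{cell }j}\ell\tanh(\ell/2)$ to the risk. This is at least $\tanh(1)\int_{\text{cell }j}\ell$, because $\ell$ is either zero or at least $2$.

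Draw $\theta$ uniformly. Cell $j$ contains no observation with probability $(1-1/n)^n\ge1/4$. In that case, any estimator gets $\theta_j$ wrong with probability $1/2$. The mean risk is therefore at least $I\tanh(1)/8\ge I/11$. The risk never exceeds $I$, so it is at least $I/22$ with probability at least $1/22$. The same then holds for some fixed $\theta$. ∎

### A.2. Parametric Models

#### A.2.1. Proof of Proposition 5

Take $m^\circ=0$, $r=0$, $\tau=2$ and $\gamma=\nu=1$. The interval $[0,J/n)$ lies in the first bin, so $\mathcal G_2$ spans at most $J+1$ dimensions. Also $b\le C$. By (F3), we may choose $\delta$ with $\Delta\le C(J+u)/n$.

For $t\ge2$, the set $\{m>t\}$ is either empty or $[0,J/n)$. So $\kappa\equiv1/n$ is a level profile. Since $S(t)=0$ for $t>J+1$, inequality (4) gives $P\hat m\le CuJ/n$.

For the second claim, $D\ge J/\log^{1/\alpha}(1+n/J)$, so $B_n\ge J$. Pair the bins, and give $f$ the values $1+\theta$ and $1-\theta$, in either order, on each pair. With $\theta=(\delta\wedge1)/2$, we have $\|\log f\|_2\le\delta$.

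Within a pair, the difference of the two sums of random signs has mean absolute value at least $c\sqrt{n/J}$, by its second and fourth moments. Choosing the better order on each pair gives
$$\overline R_n(\delta,\mathcal M)\ge c(\delta\wedge1)\sqrt{J/n}.$$
Hence $\delta_n^2/B_n\ge c\min\{B_nJ/n,\sqrt{J/n}\}\ge cn^{-1/3}$. ∎

### A.3. Gaussian Encoders and Decoders

Let $\Pi_X$ be the true posterior of $Z$ given $X$. Put $J=\nabla G_{\mathcal D}(Z)$ and $\Gamma=(J^\top J)^{-1}$. Since $\nabla Q_{\mathcal D}(G_{\mathcal D}(Z))J=I$, both $\|J\|$ and $\|\Gamma\|$ are bounded by polynomials in $|Z|$. Define
$$q_{Z,\varepsilon}=\mathcal N(Z+\sigma\Gamma J^\top\varepsilon,\ \sigma^2\Gamma).$$
This is the linearized posterior of Tang and Yang (2021, Remark 8), expanded at the unobserved point $Z$. It is not an encoder. We use it only as a competitor in a pointwise minimization.

**Lemma 10.** *Under Condition B and Assumption B, $\mathbb E\,D_{\rm KL}(q_{Z,\varepsilon}\|\Pi_X)\le C\sigma^2$.*

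#### A.3.1. Proof of Theorem 6

Let $N=n/\sigma_1$. Since $2\le L\le N$, constants can be absorbed into $L^C$, and $L^C$ into $N^C$. Condition B gives $|\log\pi_\beta(z)|\le C(1+|z|^2)$. Therefore
$$D_{\rm KL}(\mathcal N(\mu,\Sigma)\|\pi_\beta)\le C(1+|\mu|^2+\operatorname{tr}\Sigma)-\tfrac12\log\det\Sigma.\tag{8}$$

*Step 1: the families.* Choose $c_0$ so that the event $\mathcal E=\{|Z|+|\varepsilon|\le c_0\sqrt L\}$ has probability at least $1-N^{-8}$. On $\mathcal E$, the mean of $q_{Z,\varepsilon}$ has norm at most $L^C$, and its covariance has eigenvalues in $[\sigma^2L^{-C},\sigma^2L^C]$.

Choose $\rho=L^{c_1}$ so that, on $\mathcal E$, the cube $\mathbb B=[-\rho,\rho]^d$ contains $Z$ and satisfies $q_{Z,\varepsilon}(\mathbb B^c)\le N^{-8}$. Then choose $K=L^{c_2}$ to bound both $|X|$ on $\mathcal E$ and all partial derivatives of $G_{\mathcal D}$ of order at most $k$ on $\mathbb B$. These choices are uniform over the targets.

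Let $\mathcal H$ be the set of $C^k$ maps $\mathbb B\to\mathbb R^{d_x}$ whose partial derivatives of order at most $k$ have norm at most $K$. Extend them to $\mathbb R^d$ by first projecting onto $\mathbb B$. The unit $C^k$ ball on the unit cube has sup-norm entropy $O(\eta^{-d/k})$ at scale $\eta$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). By rescaling, for $0<\eta\le1$ there is an $\eta$-net $\mathcal H_\eta\subset\mathcal H$ with
$$\log|\mathcal H_\eta|\le L^C\eta^{-d/k}.$$
Fix $\eta=\sigma_1\sqrt\omega\le\sigma_1$, so that $\eta^{-d/k}=n\omega\ge1$. In part (b), take $\mathcal F_G=\mathcal H_\eta$.

For part (a), let $y_1,\dots,y_M$ be a $\sigma_1$-net of the ball $\{|x|\le K\}$, contained in that ball, with $M\le(3K/\sigma_1)^{d_x}\le N^C$. Form $\mathcal F_G$ by redefining each map in $\mathcal H_\eta$ to equal $y_j$ on the slab
$$\rho+(j-1)/M<z_1\le\rho+j/M,\qquad j=1,\dots,M.$$
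Let $q_j$ be the Gaussian with mean $(\rho+(j-\frac12)/M,0,\dots,0)$ and covariance $(\sigma_1/(KM))^2I$. In both parts, $|G|\le K$ for all $G\in\mathcal F_G$.

Let $\mathcal Q=\{\mathcal N(\mu,\Sigma):|\mu|\le N^{c_3},\ N^{-c_3}I\preceq\Sigma\preceq N^{c_3}I\}$. Take $c_3$ large enough that $\mathcal Q$ contains $\mathcal N(0,I)$, every $q_j$, and $q_{Z,\varepsilon}$ on $\mathcal E$. For $\vartheta=(G,s,\beta)$, put
$$V_\vartheta(x)=\min_{q\in\mathcal Q}\Big\{\frac{\mathbb E_q|x-G(z)|^2}{2s^2}+D_{\rm KL}(q\|\pi_\beta)\Big\}.$$
The objective is continuous in $(x,\mu,\Sigma)$ and $\mathcal Q$ is compact. So a measurable minimizer $q_\vartheta(\cdot|x)$ exists. These minimizers form the encoder family.

Every encoder takes values in $\mathcal Q$. The empirical objective is therefore minimized by a triple that pairs $\vartheta$ with $q_\vartheta$. We may thus take $\mathcal M=\{m_\vartheta\}$, where
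$$m_\vartheta=V_\vartheta+\tfrac{d_x}2\log(2\pi s^2)+\log p_{\mathcal D}.$$
We will apply Theorem 1 with $\gamma=\nu=1$, $u=\log n$ and $\tau=L^{c_4}$, for a large constant $c_4$.

*Step 2: tails.* Let
$$\Omega=\{x:|x|\le K,\ p_{\mathcal D}(x)\ge(2K)^{-d_x}N^{-8}\}.$$
Then $P(\Omega^c)\le2N^{-8}$. Since $p_{\mathcal D}\le(2\pi\sigma^2)^{-d_x/2}$,
$$m_\vartheta\le V_\vartheta+CL\ \text{ everywhere},\qquad|m_\vartheta-V_\vartheta|\le CL\ \text{ on }\Omega.\tag{9}$$
The competitor $\mathcal N(0,I)$ gives $m_\vartheta(x)\le U(x):=L^C(1+|x|^2)/\sigma_1^2$. If all losses are at most $T$ on $\Omega$, the Cauchy–Schwarz inequality and $\mathbb E|X|^4\le C$ give
$$\int_T^\infty S(t)\,dt\le P(U\mathbf 1_{\Omega^c})\le L^C/n.\tag{10}$$
In part (b), we can take $T=L^C/\sigma_1^2$.

In part (a), given $|x|\le K$, choose $j$ with $|x-y_j|\le\sigma_1$. By Chebyshev's inequality, $q_j$ puts mass at most $4\sigma_1^2/K^2$ outside slab $j$. Hence $\mathbb E_{q_j}|x-G(z)|^2\le17\sigma_1^2$. By (8) and (9), we can take $T=L^C$.

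For the negative parts of the losses, note that
$$p_{\mathcal D}(x)e^{-m(x)}\le p(x)\le\sigma_1^{-d_x}e^{-(|x|-K)_+^2/2}.$$
Thus $\mathbb E\max_i\sup_me^{-m(x_i)}\le N^C$, and Jensen's inequality gives $b\le CL$.

*Step 3: the quantity $\Delta$.* For fixed $G$, both $V_\vartheta(x)$ and $m_\vartheta(x)$ are Lipschitz in $(s,\beta)$ with constant $N^C(1+|x|^2)$. This follows from Condition B and the moment bounds on $\mathcal Q$. So there is a grid of pairs $(s,\beta)$, of log-cardinality at most $C(1+d_\beta)L$, such that rounding to the grid changes both functions by at most $(1+|x|^2)/(nK^2)$. This error has $L^2(P)$ norm at most $C/n$, and it is at most $1$ on $\Omega$.

The rounded class has log-cardinality at most $H=L^C(n\omega+d_\beta)$. By (F2) and (F4), condition (3) holds with $\delta=C\tau\sqrt{H/n}$. Therefore
$$\Delta\le L^C(\omega+d_\beta/n).\tag{11}$$

*Step 4: the reference loss.* Let $m^\circ$ be the loss with prior $\pi_{\mathcal D}$, with $s=\sigma$, and with a map $G^\circ\in\mathcal F_G$ within $\eta$ of $G_{\mathcal D}$ on $\mathbb B$. On $\mathcal E$, for $z\in\mathbb B$,
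$$|X-G^\circ(z)|\le\sigma|\varepsilon|+CK|z-Z|+\eta.$$
The competitor $q=q_{Z,\varepsilon}$, together with (8) and (9), gives $m^\circ(X)\le L^C$ on $\mathcal E$. This constant does not depend on $c_4$, so we may assume that $m^\circ(X)\le\tau$ on $\mathcal E$. With $r=P(m^\circ\wedge\tau)$, we get $\Pr(\mathcal B)\le nN^{-8}\le1/n$.

To bound $r$, let $\tilde G$ equal $G^\circ$ on $\mathbb B$ and $G_{\mathcal D}$ elsewhere. Let $Y$ be the loss at $X$ of the decoder $\mathcal N(\tilde G(z),\sigma^2I)$, the prior $\pi_{\mathcal D}$ and the distribution $q$. Put
$$\xi(x,z)=\langle x-G_{\mathcal D}(z),\ G_{\mathcal D}(z)-\tilde G(z)\rangle/\sigma^2.$$
Expanding the square and then using the Donsker–Varadhan inequality gives
$$\begin{aligned}Y&\le D_{\rm KL}(q\|\Pi_X)+\mathbb E_q\xi(X,z)+\frac{\eta^2}{2\sigma^2}\\&\le2D_{\rm KL}(q\|\Pi_X)+\log\mathbb E_{\Pi_X}e^{\xi(X,z)}+\frac{\eta^2}{2\sigma^2}.\end{aligned}$$
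We have $\mathbb E\,\mathbb E_{\Pi_X}e^{\xi(X,z)}=\mathbb Ee^{\xi(X,Z)}\le e^{\eta^2/(2\sigma^2)}$. Jensen's inequality and Lemma 10 thus give $\mathbb EY\le C\sigma^2+\omega$.

As in (2), $\mathbb Ee^{-Y}\le1$, so $\mathbb EY_-^2\le2$. On $\mathcal E$, we have $m^\circ(X)\le Y+2K^2N^{-8}/\sigma_1^2$. It follows that
$$r\le\mathbb EY+\mathbb E[Y_-\mathbf 1_{\mathcal E^c}]+\frac{2K^2}{N^8\sigma_1^2}+\frac\tau{N^8}\le C\sigma^2+\omega+\frac{L^C}n.\tag{12}$$
In part (a), take $c_4$ large enough that $\tau\ge T$. Substituting (10)–(12) in (4) proves (6).

*Step 5: the level profile for part (b).* For fixed $q$, the triangle inequality shows that the square root of the objective defining $V_\vartheta$ is $\sigma_1^{-1}$-Lipschitz in $G$ for the sup norm. The same is then true of $\sqrt{V_\vartheta}$.

For $t\ge\tau$, let $\eta_t=\min(1,\sigma_1\sqrt t/100)$. Given $\vartheta$, form $\vartheta'$ by rounding $G$ to $\mathcal H_{\eta_t}$ and $(s,\beta)$ to the grid of Step 3. For $c_4$ large enough, on $\Omega$,
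$$|\sqrt{V_\vartheta}-\sqrt{V_{\vartheta'}}|\le\sqrt t/100+1\le\sqrt t/50,\qquad|m_\vartheta-V_\vartheta|\le t/100.$$
Therefore
$$\Omega\cap\{m_\vartheta>9t/8\}\ \subset\ \Omega\cap\{\sqrt{V_{\vartheta'}}>1.03\sqrt t\}\ \subset\ \{m_\vartheta>t\}.$$
Let $\mathcal A_t$ consist of the indicators of the middle sets. By (F2) and $P(\Omega^c)\le2N^{-8}$, the function $\kappa(t)=L^C(\eta_t^{-d/k}+d_\beta)/n$ is a level profile.

The function $t\mapsto t(\sigma_1^2t)^{-d/(2k)}$ is monotone. Evaluating it at $1$ and at $T=L^C/\sigma_1^2$ gives
$$\int_1^T(\sigma_1^2t)^{-d/(2k)}\,dt\le(\sigma_1^{-d/k}+T)\log T.$$
Together with (10), this bounds the integral in (4) by
$$\frac{L^C}n\Big(\sigma_1^{-d/k}+\frac{1+d_\beta}{\sigma_1^2}\Big).$$
Since $\sigma_1^{-d/k}/n\le\omega$, part (b) follows from (11) and (12). ∎

#### A.3.2. Proof of Theorem 7(a)

Put $w=\omega\wedge1\ge\sigma^2$, $h=M_0(\sigma\sqrt w)^{1/k}$ and $a=c_1\sigma\sqrt w$. We first choose $M_0$ large, and then $c_1$ and $\sigma_0$ small. Since $k\ge2$, we have $M_0\sigma\le h\le1/8$.

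Fix a nonzero smooth function $\psi$ with values in $[0,1]$ and support in $(0,1)^d$. Place $J=\lfloor1/h\rfloor^d$ translates $\psi_j$ of $\psi(\cdot/h)$ in $[0,1]^d$, with disjoint supports. Then $J\ge8$ and $J\ge(2h)^{-d}\ge(2M_0)^{-d}nw$. For $\theta\in\{0,1\}^J$, let
$$G_\theta(z)=\Big(z,\ a\sum_j\theta_j\psi_j(z),\ 0,\dots,0\Big),$$
and let $p_\theta$ be the corresponding data density. Since $ah^{-k}\le c_1$, Assumption B holds with the coordinate projection as left inverse. By the data processing inequality,
$$nD_{\rm KL}(p_\theta\|p_0)\le\frac{na^2}{2\sigma^2}\le c_1^2(2M_0)^dJ.\tag{13}$$

The Varshamov–Gilbert bound gives a set consisting of $0$ and at least $2^{J/8}$ other vectors, with pairwise Hamming distances at least $J/8$. For two distinct members, put $g=\sum_j(\theta_j-\theta_j')\psi_j$. Then $|g|\le1$, the function $g$ is $C/h$-Lipschitz, and $\mathbb Eg(Z)^2\ge c_2$, where $C$ and $c_2$ do not depend on $M_0$.

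The statistic $F(x)=g(x_1,\dots,x_d)\,x_{d+1}/\sigma$ has second moment at most $2$ under every $p_\theta$. For $M_0$ large,
$$\mathbb E_\theta F-\mathbb E_{\theta'}F=\frac a\sigma\,\mathbb E[g(Z+\sigma\varepsilon_{1:d})g(Z)]\ge\frac a\sigma\Big(c_2-\frac C{M_0}\Big)\ge\frac{c_2a}{2\sigma}.$$
By (1), $d_H(p_\theta,p_{\theta'})\ge c\sqrt w$.

For $c_1$ small, (13) is at most $\frac1{16}\log2^{J/8}$. Fano's inequality (Tsybakov, 2009, Theorem 2.5) then shows that, under some $\theta$, any estimator has Hellinger error at least half the separation with probability at least $1/4$. Since $D_{\rm KL}\ge d_H^2$, the claim follows. ∎

#### A.3.3. Proof of Theorem 7(b)

Let $\varphi$ be the standard normal density. Take a smooth positive density $f$ that is constant near zero and equals $\varphi$ outside a compact set. The increasing map $g$ that transports $\varphi$ to $f$ is a smooth diffeomorphism, and it is the identity outside a compact set. Thus $G_{\mathcal D}(z)=(g(z),0,\dots,0)$ satisfies Assumption B. The coordinates of $X$ are independent, with $X_1\sim f*\mathcal N(0,\sigma^2)$ and $X_j\sim\mathcal N(0,\sigma^2)$ for $j\ge2$.

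Suppose the claim fails. Then, along a sequence $\sigma\to0$, there are decoders $(G,s)$ and encoders $\mathcal N(\mu(x),v(x))$ with risk $o(\sigma^2)$. This risk equals $D_{\rm KL}(\mathbb P\|\mathbb P')$, where $\mathbb P$ and $\mathbb P'$ have densities $p_{\mathcal D}(x)q(z|x)$ and $\varphi(z)p(x|z)$. In particular, their total variation distance tends to zero. In the rest of the proof, $(X,Z)$ denotes a draw from one of these laws.

Under $\mathbb P'$, the density of $X_2$ is at most $1/s$. Comparing the two probabilities of $\{|X_2|\le\sigma\}$ gives $s=O(\sigma)$.

*Step 1: shifted likelihood ratios.* Let $\Lambda=\log(d\mathbb P/d\mathbb P')$. Since $\mathbb E'(e^{\Lambda/2}-1)^2=o(\sigma^2)$, we have $\Lambda(X,Z)=o_P(\sigma)$ under $\mathbb P'$.

Fix $t\in\mathbb R^{d_x}$. Under $\mathbb P'$, the law of $(X+st,Z)$ has a density with respect to $\mathbb P'$ whose second moment is $e^{|t|^2}$. Hence $\Lambda(X+st,Z)=o_P(\sigma)$ under $\mathbb P'$, and so also under $\mathbb P$.

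We now work under $\mathbb P$. Write $\mu=\mu(X)$, $v=v(X)$ and $Z=\mu+\sqrt vW$, where $W$ is standard normal and independent of $X$. The function
$$\Phi_t(w)=\log p_{\mathcal D}(X+st)+\log q(\mu+\sqrt vw\mid X+st)$$
is a quadratic polynomial in $w$ whose coefficients depend only on $X$. With $\xi=(G(Z)-X)/s=O_P(1)$, we have shown that
$$\Phi_t(W)=\log\varphi(Z)-\tfrac{d_x}2\log(2\pi s^2)-\tfrac12|t-\xi|^2+o_P(\sigma).\tag{14}$$

*Step 2: polynomial identities.* Consider a polynomial of bounded degree whose coefficients are independent of $W$. If its value at $W$ is $o_P(\sigma)$, or $O_P(1)$, then so are its coefficients. Indeed, by compactness, $\Pr(|Q(W)|\le y)\to0$ as $y\downarrow0$, uniformly over polynomials $Q$ of bounded degree with unit coefficient vector.

Define $D(w)=\mathbf aw^2+\mathbf bw+\mathbf c\in\mathbb R^{d_x}$ by $D_j=\Phi_{e_j}-\Phi_0+\frac12$. By (14), $D(W)=\xi+o_P(\sigma)$. So $\mathbf a,\mathbf b,\mathbf c=O_P(1)$. Write $\doteq$ for equality of all coefficients up to $o_P(\sigma)$. Then (14) gives
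$$\Phi_t(w)-\Phi_0(w)\doteq\langle t,D(w)\rangle-\tfrac12|t|^2,\tag{15}$$
$$\log\frac{p_{\mathcal D}(X)\varphi(w)}{\sqrt v}+\tfrac12|D(w)|^2\doteq\log\varphi(\mu+\sqrt vw)-\tfrac{d_x}2\log(2\pi s^2).\tag{16}$$
The coefficient of $w^4$ in (16) gives $|\mathbf a|^2=o_P(\sigma)$.

*Step 3: normalization.* Since each encoder distribution integrates to one,
$$\int e^{\Phi_t(w)-\Phi_0(w)}\varphi(w)\,dw=\frac{p_{\mathcal D}(X+st)}{p_{\mathcal D}(X)}.$$
For $A\to0$ and bounded $B$,
$$\log\int e^{Aw^2+Bw}\varphi(w)\,dw=\frac{B^2}{2(1-2A)}-\frac12\log(1-2A)=A+\frac{B^2}2+AB^2+O(A^2).$$
Put $\ell=f'/f$. By (15) and the product form of $p_{\mathcal D}$,
$$\begin{aligned}&\langle t,\mathbf a+\mathbf c\rangle+\tfrac12\big(\langle t,\mathbf b\rangle^2-|t|^2\big)+\langle t,\mathbf a\rangle\langle t,\mathbf b\rangle^2\\&\qquad=st_1\ell(X_1)-\sum_{j\ge2}\Big(\frac{st_jX_j}{\sigma^2}+\frac{s^2t_j^2}{2\sigma^2}\Big)+o_P(\sigma).\end{aligned}$$
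This holds at every point of $\{0,1,2,3\}^{d_x}$, so by interpolation it holds for each coefficient in $t$. We read off the following, for $j\ge2$.

- From $t_1^2$ and $t_1t_j$: $\mathbf b_1^2=1+o_P(\sigma)$ and $\mathbf b_j=o_P(\sigma)$.
- From $t_2^2$: $s/\sigma\to1$.
- From $t_1^3$: $\mathbf a_1=o_P(\sigma)$.
- From $t_1$ and $t_j$: $\mathbf c_1=\sigma\ell(X_1)+o_P(\sigma)$ and $\mathbf c_j=-X_j/\sigma+o_P(1)$.

*Step 4: contradiction.* Substitute these in (16). The coefficients of $w^2$, $w$ and $1$ give, in turn,
$$v=o_P(1),\qquad\frac{|\mu|\sqrt v}\sigma=|\ell(X_1)|+o_P(1),\qquad\frac{\sqrt v}\sigma=\frac{f(X_1)}{\varphi(\mu)}(1+o_P(1)).$$
Consequently,
$$\frac{|\mu|}{\varphi(\mu)}=\frac{|f'(X_1)|}{f(X_1)^2}+o_P(1).$$
The law of $Z$ converges to $\mathcal N(0,1)$ and $v=o_P(1)$, so $\mu$ also converges in law to $\mathcal N(0,1)$. The limit law of the left side therefore has no atom at zero. The limit law of the right side has an atom at zero, because $X_1$ converges in law to $f$ and $f'$ vanishes on an interval. This is a contradiction. ∎

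## Appendix B. Remaining Proofs

### B.1. Proof of Lemma 8

For every $y\in(-\infty,\infty]$,
$$y\wedge\tau-1+e^{-y}\ge\frac{(y\wedge\tau)^2}{2\tau}.$$
For $y>\tau$, the left side is at least $\tau-1\ge\tau/2$. For $y\le\tau$, the ratio $(y-1+e^{-y})/y^2=\int_0^1(1-s)e^{-sy}\,ds$ is decreasing in $y$. It is therefore at least $(\tau-1)/\tau^2\ge1/(2\tau)$. Set $y=m(x)$, integrate, and use $Pe^{-m}\le1$. ∎

### B.2. Proof of Lemma 9

Let $W$ be the supremum of $|(P-P_n)(ag)|$ over $g\in\mathcal G$ and $a\in[0,1]$ with $\|ag\|_2\le\bar\delta$. Since $\bar\delta\ge\delta$, symmetrization gives
$$\mathbb EW\le2\overline R_n(\bar\delta,\mathcal G)\le2\bar\delta\delta/\tau.$$
If $\bar\delta=e^u\delta$, Markov's inequality gives $W\le2\bar\delta^2/\tau$ with probability at least $1-e^{-u}$. Otherwise, $\bar\delta\ge\tau\sqrt{u/n}$ and $\bar\delta^2\ge\tau Bu^{1/\nu}/n$. Then (F1) gives $W\le C_\nu\bar\delta^2/\tau$ with probability at least $1-4e^{-u}$. In either case, take $a=\min(1,\bar\delta/\|g\|_2)$ and divide by $a$. ∎

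### B.3. Proof of Lemma 10

Write $z=Z+\sigma h$ and $q=q_{Z,\varepsilon}$. As a function of $h$, the density of $q$ is proportional to $e^{-|\varepsilon-Jh|^2/2}$. Hence $\Pi_X\propto q\,e^{-F}$, where
$$F(h)=\frac12\Big|\varepsilon-\frac{G_{\mathcal D}(Z+\sigma h)-G_{\mathcal D}(Z)}\sigma\Big|^2-\frac12|\varepsilon-Jh|^2-\log\frac{\pi_{\mathcal D}(Z+\sigma h)}{\pi_{\mathcal D}(Z)}.$$
Taylor's theorem and the derivative bounds give
$$|F(h)|\le C\sigma(1+|Z|+|\varepsilon|+|h|)^C.\tag{17}$$

Under $q$, every moment of $h$ is bounded after averaging over $(Z,\varepsilon)$. To get the same under $\Pi_X$, draw $Z'\sim\Pi_X$ given $(Z,\varepsilon)$, and put $\varepsilon'=(X-G_{\mathcal D}(Z'))/\sigma$. The pairs $(X,Z')$ and $(X,Z)$ have the same law, so $\varepsilon'$ is standard normal. Moreover,
$$\frac{|Z'-Z|}\sigma=\frac{|Q_{\mathcal D}(X-\sigma\varepsilon')-Q_{\mathcal D}(X-\sigma\varepsilon)|}\sigma\le C(1+|X|+|\varepsilon|+|\varepsilon'|)^{2/\alpha}|\varepsilon-\varepsilon'|.$$
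Every moment of the right side is bounded uniformly in $\sigma$. By (17),
$$\mathbb E\big[\mathbb E_qF^2+\mathbb E_{\Pi_X}F^2\big]\le C\sigma^2.$$

Finally, (1) gives
$$D_{\rm KL}(q\|\Pi_X)+D_{\rm KL}(\Pi_X\|q)=\mathbb E_qF-\mathbb E_{\Pi_X}F\le d_H(q,\Pi_X)\big(2\mathbb E_qF^2+2\mathbb E_{\Pi_X}F^2\big)^{1/2}.$$
Since $d_H^2(q,\Pi_X)\le D_{\rm KL}(q\|\Pi_X)$, it follows that $D_{\rm KL}(q\|\Pi_X)\le2\mathbb E_qF^2+2\mathbb E_{\Pi_X}F^2$. Taking expectations proves the lemma. ∎
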